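# A Voter Threshold for Local Search Proportional Approval Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search for Proportional Approval Voting (PAV) starts from a committee of size $k$ and replaces one member at a time, for as long as this raises the PAV score. Kraiczy and Elkind showed that it may need super-polynomially many swaps, and Neoh and Teh raised their bound to $2^{\Omega(k)}$. Both constructions use polynomially many voters. We ask how small the electorate can be, when the improving swaps are chosen adversarially, and show that the threshold is of order $\log\log k$. For every fixed $s$ and all large $k$, we construct an election with $O_s(\log\log k)$ unweighted voters that admits a sequence of $k^s$ improving swaps. Conversely, with $n$ voters, every improving sequence has length at most $2^{2^{O(n)}}k^2\log k$. Thus local search PAV is fixed-parameter tractable in the number of voters under every pivoting rule, and the worst-case dependence on this parameter is doubly exponential.

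## 1 Introduction

In an approval-based committee election, $n$ voters each name the candidates they find acceptable, and $k$ candidates must be chosen. Proportional Approval Voting evaluates a committee $W$ by

$$\mathrm{pavsc}(W)=\sum_{v}H(|A_v\cap W|),\qquad H(x)=1+\tfrac12+\dots+\tfrac1x,$$

where $A_v$ is the ballot of voter $v$. Maximising this score is NP-hard. However, the main proportionality guarantees of PAV already hold for committees that cannot be improved by swapping a member for a non-member, which makes local search attractive. Aziz et al. [1] obtained a polynomial-time rule by accepting only swaps that gain at least $n/k^2$. Without such a threshold, local search can take $\Omega(k^{\log k})$ swaps [6], and even $2^{\Omega(k)}$ swaps [8].

Kraiczy and Elkind [6] relate their bound to small positive values of $\sum_i w_i/i$, where $\sum_i|w_i|$ plays the role of the number of voters. Their construction spends voters in two very different ways. Making *one* gain small is cheap: $2^j$ voters suffice for a gain of order $k^{-j-1}$. Making small gains *repeatable* is expensive, because every position of their counter has its own group of voters. This suggests the following question.

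> **Question.** How many voters does it take to make local search PAV slow?

Let $L(n,k)$ be the maximum length of a sequence of strictly improving swaps, over all elections with $n$ voters and committee size $k$. Counting satisfaction vectors gives $L(n,k)\le (k+1)^n$, which is polynomial only for constant $n$. Padding the instances of [8] with unapproved committee members gives super-polynomial sequences with $\mathrm{polylog}(k)$ voters. We locate the threshold between these two regimes.

**Theorem 1.** *For every integer $s\ge1$ there is a constant $C_s$ with the following property. For all sufficiently large $k$, some election with committee size $k$, at most $2k$ candidates and at most $C_s\log\log k$ voters admits a sequence of at least $k^s$ improving swaps.*

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for all $n\ge1$ and $k\ge2$. No improving sequence contains $2^{2^{cn}}$ consecutive swaps that each gain at most $(k+1)^{-2}$. Moreover, $L(n,k)\le 2^{2^{cn}}k^2\log k$.*

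Adding voters with empty ballots does not change any score, so $L$ is non-decreasing in $n$. The two theorems therefore have the following consequences.

**Corollary 3.**

1. *If $n\le\frac1{2c}\log\log k$, then $L(n,k)\le k^{2+o(1)}$.*
2. *If $n/\log\log k\to\infty$ as $k\to\infty$, then $L(n,k)=k^{\omega(1)}$.*
3. *$\sup_{k\ge2} L(n,k)/k^3=2^{2^{\Theta(n)}}$ as $n\to\infty$.*

Theorem 2 applies to every pivoting rule. Theorem 1 concerns adversarially chosen swaps, and we do not claim it for best response or lexicographic better response.

### 1.1 Roadmap of our Approach

As a warm-up, Section 3 writes the counter of Kraiczy and Elkind as a function with constantly many terms. Constantly many voters can implement this function, except that the concavity of $H$ adds an unwanted *residue* to the score.

In Section 4 we arrange for the residue to depend only on a few power sums of the counter's variables. We store these sums in a second set of variables, whose range is the square root of the original range, and use the stored values to cancel the residue. The new variables have a residue of their own, so we repeat. After $O(\log\log k)$ rounds the range is constant.

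Section 5 shows that this repeated squaring is essentially the most that PAV allows.

### 1.2 Related Work

The closest work is that of Kraiczy and Elkind [6]. We take from them the counter of Section 3 and the use of finite differences of $1/x$. Neoh and Teh [8] prove that finding a locally optimal committee is PLS-complete, and their exponential lower bound holds for every pivoting rule. They realise prescribed scores with polynomially many voters, and give upper bounds in terms of the committee size and the ballot length.

Computing an *optimal* PAV committee is fixed-parameter tractable in $n$ [2], but this does not bound the length of improving sequences. Ganian et al. [5] obtain fixed-parameter bounds on local search for linear objectives with few distinct weights, using the rounding of Frank and Tardos [4]. PAV has $k$ distinct weights even for a single voter.

Two of our tools have classical relatives. The use of differences in Lemma 6 resembles Wright's treatment of the "easier" Waring problem [10]. Lemma 9 is in the spirit of Meshulam's theorem that iterated projections onto finitely many affine subspaces stay bounded [7], and of the invariant sets of Dupuis and Ishii [3]. We need a bound that is independent of a diagonal scaling; for a single projection, such a bound was proved by Stewart [9].

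## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. The *satisfaction* of voter $v$ is $|A_v\cap W|$. The *gain* of a swap is the resulting change in the PAV score, and a swap is *improving* if its gain is positive.

We describe committees by integer *variables*. A variable $y$ with values in $\{0,\dots,R\}$ owns $R$ seats. Each seat has an *on* candidate and an *off* candidate, and the value $y$ is represented by taking the on candidates for the first $y$ seats and the off candidates for the rest. If the variables own $\Sigma$ seats in total, the remaining $k-\Sigma$ seats hold dummy candidates who are never replaced. There are then $k+\Sigma$ candidates, and changing one variable by $\pm1$ is a swap.

**Proposition 4.** *Let $y,y'$ be distinct variables. Let $\psi,\psi'$ be integer-valued functions whose values at $0$ and whose increments lie in $\{-1,0,1\}$. For every integer $z$ with $\Sigma+2\le z\le k-\Sigma-2$, there is a ballot whose satisfaction is $z+\psi(y)+\psi'(y')$ under all assignments.*

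*Proof.* At seat $p$ of $y$, approve the on candidate if $\psi(p)-\psi(p-1)=1$, and the off candidate if this difference is $-1$. Treat $y'$ in the same way. The resulting satisfaction is $\psi(y)+\psi'(y')$ plus a constant in $[-2,\Sigma+2]$. Approve enough dummies to raise this constant to $z$. ∎

A *run* is a sequence of assignments that starts with all variables at zero and changes one variable by $\pm1$ in each step. It *gains $\delta$ on $F$* if every step increases the function $F$ by at least $\delta$. A set of variables is *sequential* in a run if at most one of its members is odd at any time.

A *gate* is a $\{0,1\}$-valued function of one variable, possibly a constant function. A *term* is an expression $c\,b$ or $c\,t\,b$, where $c$ is a real coefficient, $b$ is a gate, and $t$ is a variable other than the one that $b$ reads. We call $t$ the *carrier* of the term.

## 3 Warm-up: A Counter with Few Terms

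In the counter of [6], each digit sweeps back and forth, and reverses whenever the next digit moves. We use a version in which every move is split into two steps. Let $\sigma(y)=\cos(\pi y/2)$. On the integers, $\sigma$ is a difference of two gates.

**Lemma 5.** *Let $y_1,\dots,y_\ell$ take values in $\{0,\dots,2r\}$, and put $y_{\ell+1}=0$. There is a run of length at least $r^\ell$ in which $\{y_1,\dots,y_\ell\}$ is sequential and which gains $1$ on*

$$Z_{r,\ell}=\sum_{i=1}^{\ell}(4r)^{i-1}\,y_i\,\sigma(y_{i+1}).$$

*Proof.* When all variables are even, call $i$ *free* if $0\le y_i+2\sigma(y_{i+1})\le 2r$. While there is a free index, take the smallest one and move $y_i$ twice in direction $\sigma(y_{i+1})$. Each step adds $(4r)^{i-1}$ to the $i$-th summand. For $i>1$ it removes at most $2r(4r)^{i-2}$ from the preceding summand, so every step gains at least $1$.

The variable $y_\ell$ makes $r$ double steps. Whenever $y_{i+1}$ starts a double step, $i$ is not free, so $y_i$ is at the end of its range to which $\sigma(y_{i+1})$ points. The double step reverses this sign. Hence $y_i$ makes $r$ double steps before a variable of larger index moves again or the run ends. It follows that $y_1$ makes at least $r^\ell$ double steps. ∎

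For $r=k^{\Omega(1)}$, a constant number of terms thus gives $k^s$ steps. It remains to turn these terms into a PAV score.

## 4 Main Result

We now prove Theorem 1. Fix $s$ and let $D=4s+20$.

### 4.1 Proof Overview

Our election consists of $O(\log\log k)$ levels, each with constantly many variables and voters.

1. Section 4.2 implements a sum of terms, up to a residue that is a linear combination of $D$ power sums.
2. Section 4.3 cancels the residue of one level using terms on the next. The number of values to be stored is $D$, however many variables contribute to them. This is why the levels do not grow.
3. Section 4.4 stacks the levels. Voters on later levels have lower satisfaction, so their marginal utilities vary enough to offset the preceding level.

### 4.2 First Steps: Implementing Terms

**Lemma 6.** *There is a constant $C$, depending only on $D$, with the following property. For every sufficiently large integer $X$ and every $a\in[-1,1]^D$, there are at most $C$ integers $z_v\in[X,3X]$, not necessarily distinct, and signs $\epsilon_v$ such that*

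$$\Big|\sum_v\epsilon_v(X/z_v)^e-a_e\Big|\le CX^{-D}\qquad\text{for all }e\in[D].$$

*Proof.* Let $\gamma(u)=(u^{-1},\dots,u^{-D})$ and fix $0\le j<D$. The coordinates of the derivative $\gamma^{(j+1)}$ are linearly independent functions on $(1,2)$, so some $D$ of its values form a basis of $\mathbb R^D$. By the inverse function theorem, the sums of $D$ values of $\gamma^{(j)}$ on $(1,2)$ cover a non-empty open set. Their differences cover a ball around the origin. Consequently, every bounded set is covered by signed sums of boundedly many values $\gamma^{(j)}(u)$ with $u\in(1,2)$.

For $z=\lceil uX\rceil$, Taylor's theorem gives

$$\sum_{i=0}^j(-1)^{j-i}\binom ji\gamma\Big(\frac{z+i}X\Big)=X^{-j}\gamma^{(j)}(u)+O(X^{-j-1}).$$

So every vector of norm $O(X^{-j})$ is within $O(X^{-j-1})$ of a signed sum of $O(1)$ vectors $\gamma(z_v/X)$ with integers $z_v\in[X,3X]$. Apply this to $a$ with $j=0$, and then to the successive errors with $j=1,\dots,D-1$. ∎

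For a set $Y$ of variables, let $P_e(Y)=\sum_{y\in Y}y^e$.

**Lemma 7.** *Let $X$ be a sufficiently large integer, and let $Y$ be a set of variables with values at most $\sqrt X$. Let $G$ be a sum of terms whose carriers lie in $Y$ and whose coefficients have absolute value at most $X^{-2}$. There is a number $V$, depending only on $D$, $|Y|$ and the number of terms, and a set of at most $V$ voters whose total score under every assignment is within $VX^{-D/2}$ of*

$$\mathrm{const}+G+Q,\qquad\text{where } Q=\sum_{e=1}^Dc_eP_e(Y)\text{ and }|c_e|\le VX^{-2}.$$

*Their satisfactions have the form in Proposition 4, with $X-1\le z\le3X$.*

*Proof.* Consider a term $c\,t\,b$. Apply Lemma 6 with $a_2=-cX^2$ and all other $a_e=0$. For $0\le t\le\sqrt X$ and $z\ge X$ we have

$$\frac1{z+t}=\frac1X\sum_{e=1}^D\Big(-\frac tX\Big)^{e-1}\Big(\frac Xz\Big)^e+O(X^{-D/2}),$$

and therefore $\sum_v\epsilon_v/(z_v+t)=ct+O(X^{-D/2})$.

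Let $z_v'=z_v-1$ if $\epsilon_v=1$, and $z'_v=z_v$ otherwise. Create a voter with satisfaction $z'_v+t+\epsilon_vb$. Her score is exactly

$$H(z'_v+t)+\frac{\epsilon_v b}{z_v+t}.$$

Together, these voters contribute $c\,t\,b+\sum_vH(z'_v+t)+O(X^{-D/2})$. For a term $c\,b$, use $a_1=cX$ instead and put $t=0$; the extra sum is then a constant.

Next we make the extra sums symmetric. For each voter $v$ created for a term with carrier $t$, add a voter with satisfaction $z'_v+y$ for every $y\in Y\setminus\{t\}$, and a voter with satisfaction $z'_v-y$ for every $y\in Y$. Up to a constant and the errors above, the total score is now $G+\sum_{y\in Y}f(y)$, where

$$f(y)=\sum_v\big(H(z'_v+y)+H(z'_v-y)\big)$$

and $v$ ranges over the voters created for terms with carriers.

Extend $H$ to positive reals by $H(x)=\sum_{i\ge1}\big(\frac1i-\frac1{i+x}\big)$, so that $|H^{(e)}(x)|\le(e-1)!\,x^{-e}$. Let $c_e$ be the Taylor coefficients of $f$ at $0$. Since $f$ is even, $c_1=0$. For $2\le e\le D$ we have $c_e=O(X^{-2})$, and the remainder after degree $D$ is $O(X^{-D/2})$. Summing over $y\in Y$ proves the lemma. ∎

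We call $Q$ the *residue*. It is zero if $Y=\varnothing$.

### 4.3 Level up: Cancelling the Residue

The residue must be cancelled in the very swap that changes it. We achieve this by double buffering: one memory bank contributes to the score while another is prepared, and the swap exchanges their roles.

**Lemma 8.** *Let $r\ge2$ be an integer, and suppose that a run gains $\delta>0$ on $F$. Let $Y$ be a set of fewer than $r^{3D}$ variables with values at most $2r^2$ that is sequential in this run, and let $Q=\sum_{e=1}^Dc_eP_e(Y)$. Then there are a set $Y'$ of $12D^2+1$ new variables with values at most $2r$, a sum of terms $G'$ with carriers in $Y'$, and a run at least as long as the given one, such that:*

1. *the new run gains $\delta'=\delta/(24D^2r+3)$ on $F+Q+G'$, and $Y'$ is sequential in it;*
2. *the number of terms of $G'$ depends only on $D$ and $|Y|$, and their coefficients have absolute value at most $\max\{\delta,\ r^{6D}\max_e|c_e|\}$.*

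*Proof.* **Set-up.** For $h\in\{0,1\}$, *bank $h$* consists of variables $u_{h,e,i}\in\{0,\dots,2r\}$ with $e\in[D]$ and $0\le i<6D$. Put

$$R_{h,e}=\tfrac12\sum_i r^iu_{h,e,i},\qquad T_h=\sum_{e,i}u_{h,e,i}.$$

We have $P_e(Y)\le|Y|(2r^2)^D<r^{6D}$. Using doubled base-$r$ digits, a bank can therefore *store* the power sums of any assignment to $Y$, meaning that all its variables are even and $R_{h,e}=P_e(Y)$ for every $e$.

The last new variable is $\rho\in\{0,1,2\}$. Let $w=12D^2r+1$, so that $|T_1-T_0|\le w-1$ and $\delta'=\delta/(2w+1)$. Let $\beta=\sum_{y\in Y}(y\bmod2)$. Since $Y$ is sequential, $\beta\in\{0,1\}$ throughout the run, and $\beta$ flips exactly when a variable of $Y$ moves. Define

$$G'=-\sum_{e=1}^Dc_e\big((1-\beta)R_{0,e}+\beta R_{1,e}\big)+\delta'(\rho-1)\big(T_1-T_0+w(1-2\beta)\big).$$

Here $\beta$ is a sum of gates. In the product with $T_1-T_0$, we write $\rho-1$ as a difference of two gates; in the remaining product, we use $\rho$ as a carrier. Expanding gives (2).

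**Sequence of steps.** We maintain the invariant that, initially and after each step of the given run, bank $\beta$ stores the current power sums and $\rho=2\beta$. Immediately before each step that moves a variable of $Y$, we insert three phases:

- (i) lower the variables of bank $1-\beta$ to zero, one after another;
- (ii) move $\rho$ from $2\beta$ to $2-2\beta$;
- (iii) raise the variables of bank $1-\beta$, one after another, until it stores the power sums that $Y$ will have after the step.

This preserves the invariant, and $Y'$ is sequential.

**Gains.** The inserted steps change neither $F+Q$ nor the first part of $G'$. Suppose that $\beta=0$. In (i) we have $\rho=0$ and $T_1$ falls, so each step gains $\delta'$. In (ii) each step gains $\delta'(T_1-T_0+w)\ge\delta'$. In (iii) we have $\rho=2$ and $T_1$ rises, so each step gains $\delta'$. The case $\beta=1$ is symmetric.

Now consider a step of the given run. If it moves a variable of $Y$, the first part of $G'$ equals $-Q$ both before and after the step, and the second part falls by $2w\delta'$. The gain is thus at least $\delta-2w\delta'=\delta'$. Any other step of the given run leaves $Q+G'$ unchanged and gains at least $\delta$. ∎

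### 4.4 Final Election Instance

*Proof of Theorem 1.* Throughout, $k$ is sufficiently large, and implicit constants depend only on $s$.

**Parameters.** From level 2 onwards, the numbers of variables and terms below depend only on $D$. Let $V^*$ be the corresponding constant in Lemma 7, and fix an integer $A\ge\max\{3D,\log V^*\}$. Let $J$ be the largest integer with $2^{2^J}\le k^{1/(8A)}$, and put

$$r_j=2^{2^{J-j}}\quad(0\le j\le J),\qquad X_j=\lceil\sqrt k\,\rceil\prod_{i=j}^Jr_i^A\quad(0\le j\le J+1).$$

Then $J\le\log\log k$, $r_j=r_{j+1}^2$, $r_J=2$ and $r_0>k^{1/(16A)}$. Since $\prod_i r_i<r_0^2$, we also have $\sqrt k\le X_j\le2k^{3/4}$ and $2r_0\le\sqrt{X_j}$. Let $\ell$ be the least integer with $r_0^\ell\ge k^s$, so that $\ell\le16As$.

**Constructing the levels.** Let $Y_0$ consist of the variables of Lemma 5, and put

$$F_0=G_0=k^{-s-3}Z_{r_0,\ell}.$$

We have a run of length at least $k^s$ that gains $\delta_0=k^{-s-3}$ on $F_0$. The coefficients of $G_0$ have absolute value at most $4^\ell k^{-3}\le X_0^{-2}$.

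For $j=0,\dots,J$, apply Lemma 7 to $G_j$, $Y_j$ and $X_j$. This gives the voters of level $j$, a residue $Q_j$ and a constant $V_j=O(1)$. We have $V_j\le r_j^A$: for $j\ge2$ by the choice of $A$, and for $j\le1$ because $r_1\to\infty$.

If $j<J$, apply Lemma 8 to $F_j$, $Y_j$ and $Q_j$ with $r=r_{j+1}$. Its size condition holds because $\ell<r_1^{3D}$ and $12D^2+1<2^{3D}$. We obtain $Y_{j+1}$, $G_{j+1}$, and a run that gains $\delta_{j+1}=\delta_j/(24D^2r_{j+1}+3)$ on

$$F_{j+1}=F_j+Q_j+G_{j+1}.$$

The coefficients of $G_{j+1}$ are small enough for the next application of Lemma 7, since $\delta_j\le X_{j+1}^{-2}$ and

$$r_{j+1}^{6D}V_jX_j^{-2}\le r_j^{3D+A}X_j^{-2}\le X_{j+1}^{-2}.$$

**The last residue.** The variables in $Y_J$ take values in $\{0,\dots,4\}$. Using the indicators of these values as gates, we can write $-Q_J$ as a sum of $O(1)$ terms without carriers. Their coefficients have absolute value at most $D4^DV_JX_J^{-2}\le X_{J+1}^{-2}$. Lemma 7 with $Y=\varnothing$ and $X=X_{J+1}$ implements them with no residue.

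**Conclusion.** The variables own $\Sigma=O(r_0)$ seats, so Proposition 4 provides all the ballots, and there are at most $2k$ candidates. We have created $O(J)=O(\log\log k)$ voters, and their total score is

$$\mathrm{const}+F_J+O(Jk^{-D/4})=\mathrm{const}+F_J+O(Jk^{-s-5}).$$

The final run has at least $k^s$ steps, and each increases $F_J$ by at least

$$\delta_J\ge\frac{\delta_0}{2^{O(J)}r_0}\ge k^{-s-4}.$$

Hence every step is an improving swap. ∎

## 5 A Matching Upper Bound

We now show that small gains confine the satisfaction vector to a set whose size does not depend on $k$.

Fix $n$; all dimensions below are at most $n$. A *walk* is a finite sequence of integer vectors whose successive differences, or *steps*, have entries in $\{-1,0,1\}$. Points may repeat, and subwalks are contiguous. A vector-valued function *varies by at most $\Delta$* on a walk if any two of its values differ by at most $\Delta$ in each coordinate.

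### 5.1 Confining the Gradient

Call $\Phi(x)=\sum_{i=1}^m\phi_i(x_i)$ *regular* if each $\phi_i:\mathbb R\to\mathbb R$ is twice continuously differentiable and $a_i\le-\phi_i''\le9a_i$ for some $a_i>0$. Write $g=\nabla\Phi$. The ratios between different $a_i$ are unrestricted.

**Lemma 9.** *There is $\Gamma=2^{2^{O(n)}}$, depending only on $n$, with the following property. Let $\Phi$ be regular and $\lambda>0$. If $|d\cdot g|\le\lambda$ at both ends of every step $d$ of a walk, then $g$ varies by at most $\Gamma\lambda$ on the walk.*

*Proof.* We round $g$ to a nearby vector $y$, in such a way that a single $y$ serves the whole walk. Order the coordinates so that $a_1\ge\dots\ge a_m$. Let $R_1=1$, $R_{i+1}=2R_i^2$, $\Pi=\prod_{i\le m}R_i\le2^{2^m}$ and $\omega=100m^3\Pi^2$.

The *leading index* of a non-zero vector is the position of its first non-zero entry. Call $i$ *tight* for $y\in\mathbb R^m$ if $v\cdot y=0$ for some integer vector $v$ with leading index $i$ and $\|v\|_\infty\le R_i$. This depends only on $y_i,\dots,y_m$. Put

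$$\tau_i(y)=\sum_{j\ge i,\ j\text{ tight}}2^{j-1},\qquad\theta(y)=\sum_{i\text{ tight}}\frac{\omega^{\tau_i(y)}}{a_i}.$$

For a point $x$, consider

$$U_x(y)=y\cdot x+\max_{z\in\mathbb R^m}\big(\Phi(z)-y\cdot z\big)-\lambda^2\theta(y).$$

By regularity, $U_x(y)=\Phi(x)+\sum_ib_i(y_i)-\lambda^2\theta(y)$ for continuous functions $b_i$ satisfying

$$\frac{(y_i-g_i(x))^2}{18a_i}\le b_i(y_i)\le\frac{(y_i-g_i(x))^2}{2a_i}.$$

Tightness is a closed condition, and $\theta$ grows with the set of tight indices. So $\theta$ is bounded and upper semicontinuous, and $U_x$ has a minimiser $y$. Let $\tau=\tau_1(y)$ and $M=\sqrt{18m\omega^\tau}$.

Changing $y_i$ alone leaves the summands of $\theta$ with index above $i$ unchanged. At $y$, the summands with index at most $i$ total at most $m\omega^\tau/a_i$.

**Claim (i).** $\|y-g(x)\|_\infty\le M\lambda$.

Replacing $y_i$ by $g_i(x)$ cannot decrease $U_x$. Hence $b_i(y_i)\le\lambda^2m\omega^\tau/a_i$, which gives the claim.

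**Claim (ii).** If $d\in\{-1,0,1\}^m$ and $|d\cdot g(x)|\le\lambda$, then $d\cdot y=0$.

Suppose not. By Claim (i), $0<|d\cdot y|\le2mM\lambda$. Start with $u=d$. While the leading index $i$ of $u$ is tight, with witness $v$, replace $u$ by $v_iu-u_iv$. This multiplies $u\cdot y$ by the non-zero integer $v_i$ and increases the leading index. It also preserves the bound $\|u\|_\infty\le R_i$ for the current leading index $i$. We end with a vector $u$ whose leading index $i$ is not tight and which satisfies $|u\cdot y|\le2m\Pi M\lambda$.

Obtain $y'$ from $y$ by subtracting $(u\cdot y)/u_i$ from $y_i$. Then $i$ is tight for $y'$, and $\tau_i(y')\ge\tau+1$. Therefore

$$\theta(y')-\theta(y)\ge(\omega-m)\,\omega^\tau/a_i.$$

On the other hand, $|y'_i-g_i(x)|\le3m\Pi M\lambda$, so $b_i(y_i')\le81m^3\Pi^2\omega^\tau\lambda^2/a_i$. It follows that $U_x(y')<U_x(y)$, a contradiction.

To finish, consider a step from $x$ to $x+d$, and let $y$ and $\tilde y$ minimise $U_x$ and $U_{x+d}$, respectively. By Claim (ii), both are orthogonal to $d$, so

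$$U_{x+d}(y)=U_x(y)\le U_x(\tilde y)=U_{x+d}(\tilde y).$$

Thus a minimiser at the first point is a minimiser at every point of the walk. Since $\tau<2^m$, we have $M\le 2^{2^{O(n)}}$, and Claim (i) completes the proof. ∎

Fix an integer $B=2^{2^{O(n)}}$ with $B\ge\max\{3^n,50n\Gamma\}$, where we take $\Gamma\ge1$. As Section 4 illustrates, one group of voters can offset the gains and losses of another. We therefore allow $d\cdot g$ to be close to any of several values.

**Lemma 10.** *Let $\Phi$ be regular on $\mathbb R^m$, let $\lambda>0$, and let $S\subset\mathbb R$ have at most $E$ elements, where $E\ge B$. Suppose that each step $d$ of a walk changes each coordinate of $g$ by at most $\lambda$, and that $d\cdot g$ is within $\lambda$ of $S$ at the start of the step. Then $g$ varies by at most $E^{2\cdot3^m}\lambda$.*

*Proof.* We show by induction that $g$ varies by at most $\Delta_j=E^{2j}\lambda$ if the walk uses at most $j$ distinct step vectors. This is clear for $j=0$.

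Let $d$ be a step vector used by the walk. Every point is joined to an end of a $d$-step by a subwalk that avoids $d$. By induction, $d\cdot g$ is therefore within $n(\Delta_{j-1}+\lambda)+\lambda\le3n\Delta_{j-1}$ of $S$ at *every* point of the walk. It changes by at most $n\lambda$ per step, so the whole interval between its extreme values lies within $4n\Delta_{j-1}$ of $S$. This interval thus has length at most $8nE\Delta_{j-1}$.

Let $x^0$ be the first point. Applying Lemma 9 to $\Phi(x)-g(x^0)\cdot x$ shows that $g$ varies by at most $8n\Gamma E\Delta_{j-1}\le\Delta_j$. There are only $3^m$ possible step vectors. ∎

### 5.2 Back to Harmonic Scores

Call a walk *sorted* if each of its points satisfies $1\le x_1\le x_2\le\cdots$. Define $h(x)=\sum_iH(x_i-1)$. A step $d$ changes $H(x_i-1)$ by $d_i/x_i$, with $x_i$ evaluated at one of the two ends of the step.

**Lemma 11.** *Consider a sorted walk in dimension $m\ge1$ whose coordinates are all at least $X\ge1$. Suppose that each step changes $h$ by an amount within $X^{-2}$ of a set $S$, where $|S|\le E$ and $E\ge B$. Then $(1/x_1,\dots,1/x_m)$ varies by at most $E^{9^m}X^{-2}$.*

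*Proof.* Put $g_i=1/x_i$ and $\lambda_i=E^{3^{m+1}(m+1-i)}X^{-2}$ for $i\in[m+1]$. Since $m3^{m+1}\le9^m$, it suffices to bound the variation by $\lambda_1$.

Let $p$ be the largest index such that $g_p\ge\lambda_p$ at some point $x^*$ of the walk. If there is none, we are done. For $i>p$ we have $0<g_i<\lambda_{p+1}$ throughout, and for $i\le p$ we have $g_i(x^*)\ge\lambda_p$. Each step $d$ changes each $g_i$ by at most $X^{-2}$. At its start, $\sum_{i\le p}d_ig_i$ is within $(m+1)X^{-2}+m\lambda_{p+1}\le3n\lambda_{p+1}$ of $S$.

For $i\le p$, let $I_i$ be the interval on which $1/x_i$ lies between $\frac12g_i(x^*)$ and $\frac32g_i(x^*)$. Let $\phi_i$ equal $\ln$ on $I_i$, and continue it on either side with constant second derivative. Then $\sum_{i\le p}\phi_i$ is regular.

Take the maximal subwalk containing $x^*$ on which $x_i\in I_i$ for all $i\le p$. By Lemma 10, $(g_1,\dots,g_p)$ varies on it by at most $3nE^{2\cdot3^m}\lambda_{p+1}\le\lambda_p/4$. One further step in either direction changes each $g_i$ by at most $X^{-2}\le\lambda_p/4$, and so cannot leave $I_i$. Hence this subwalk is the whole walk. ∎

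### 5.3 Counting Satisfaction Vectors

We split the voters at a large gap in satisfaction. The less satisfied group is handled by induction, and it then offers only a limited number of offsets to the other group. Let $N_q=B^{200^q}$.

**Proposition 12.** *Consider a sorted walk in dimension $q\le n$ whose coordinates are all at most $Z$. Suppose that each step changes $h$ by an amount within $Z^{-2}$ of a set $S$ with $|S|\le3^{n-q}$. Then the walk visits at most $N_q$ distinct points.*

*Proof.* We use induction on $q$; the case $q=0$ is trivial. For $0\le j<q$, let $K_j=N_j^{6\cdot9^{q-j}}$. A point has a *gap at $j$* if $x_{j+1}\ge K_jx_j$, where $x_0=1$. We will show that the number of points is at most

$$N_{q-1}\prod_{j=0}^{q-1}K_j^{2(q-j)}.\tag{$*$}$$

This suffices, because the base-$B$ logarithm of $(*)$ is at most

$$200^q\Big(\frac1{200}+12\sum_{m\ge1}m\Big(\frac9{200}\Big)^m\Big)<200^q.$$

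If no point has a gap, then $x_i\le\prod_{j<i}K_j$ throughout, and $(*)$ follows. Otherwise, let $p$ be the largest index at which some point $x^*$ of the walk has a gap. Put

$$X=x^*_{p+1}/2,\qquad\Lambda=N_p^{3\cdot9^{q-p}},$$

so that $K_p=\Lambda^2$ and $X\ge\Lambda^2x_p^*/2$.

Call a subwalk *good* if it contains $x^*$ and satisfies $|1/x_i-1/x_i^*|\le\Lambda X^{-2}$ for all $i>p$. Since $\Lambda/X\le1/10$, we have $\frac53X\le x_{p+1}\le\frac52X$ on a good subwalk.

**The whole walk is good.** Extend a good subwalk by one step at either end. On the extension, for all $i>p$, we have $x_i\ge X$ and $|1/x_i-1/x_i^*|\le(\Lambda+1)X^{-2}$. Let

$$S'=\Big\{a-\sum_{i>p}d_i/x_i^*:\ a\in S,\ d_i\in\{-1,0,1\}\Big\},$$

so that $|S'|\le3^{n-p}$. As $Z\ge X$, each step of the extension changes $h(x_1,\dots,x_p)$ by an amount whose distance from $S'$ is at most

$$3n\Lambda X^{-2}\le\frac{12n}{\Lambda^3(x_p^*)^2}\le(2N_px_p^*)^{-2}.$$

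It follows that $(x_1,\dots,x_p)$ takes at most $N_p$ values on the extension. Otherwise, take a subwalk of the extension that contains $x^*$ and on which it takes exactly $N_p+1$ values. There the first $p$ coordinates are at most $x_p^*+N_p\le2N_px_p^*$, contradicting the inductive hypothesis.

Consequently, each step of the extension changes $h(x_{p+1},\dots,x_q)$ by an amount within $X^{-2}$ of a set of size at most $|S|N_p^2\le N_p^3$. By Lemma 11 with $E=N_p^3$, the extension is good. Starting from the single point $x^*$, we conclude that the whole walk is good, and that $(x_1,\dots,x_p)$ takes at most $N_p$ values on it.

**Counting.** Let $i>p$. By the maximality of $p$, we have $x_i\le3X\prod_{p<j<i}K_j$ throughout. Any two values $\xi,\xi'$ of this coordinate satisfy

$$|\xi-\xi'|=\xi\xi'\,|1/\xi-1/\xi'|\le18\Lambda\prod_{p<j<i}K_j^2.$$

So $x_i$ takes at most $\prod_{p\le j<i}K_j^2$ values. Multiplying over $i>p$, and by $N_p$, gives $(*)$. ∎

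*Proof of Theorem 2.* Call an improving swap *small* if it gains at most $(k+1)^{-2}$. Along a sequence of small swaps, add one to each voter's satisfaction and sort the resulting vector. Sorting does not increase distances in the maximum norm, so we obtain a sorted walk, on which $h$ equals the PAV score. Its points are distinct because the score increases.

Proposition 12 with $q=n$, $Z=k+1$ and $S=\{0\}$ shows that there are fewer than $N_n=2^{2^{O(n)}}$ consecutive small swaps. The score lies in $[0,nH(k)]$, so at most $nH(k)(k+1)^2$ swaps of an improving sequence are not small. Hence

$$L(n,k)\le N_n\big(1+nH(k)(k+1)^2\big)\le2^{2^{cn}}k^2\log k$$

for a suitable constant $c$. ∎

## 6 Discussion

For adversarially chosen swaps, the number of voters at which local search PAV becomes slow is of order $\log\log k$. The size of the smallest possible gain does not reveal this threshold. A constant number of voters can produce a gain below any fixed power of $1/k$, but can make only constantly many such swaps in a row.

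Two questions remain open. First, we have not determined whether $L(n,k)$ is polynomial when $n=C\log\log k$ for a large fixed $C$. Theorem 1 shows only that the exponent would have to grow with $C$. Second, our construction relies on the adversary to load the correct values into each memory bank. It would be interesting to know whether best response can be forced to do the same, or whether some pivoting rule has a singly exponential dependence on the number of voters.

## References

[1] H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández and P. Skowron. On the complexity of extended and proportional justified representation. *AAAI*, 2018.

[2] R. Bredereck, P. Faliszewski, A. Kaczmarczyk, D. Knop and R. Niedermeier. Parameterized algorithms for finding a collective set of items. *AAAI*, 2020.

[3] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports* 35, 1991.

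[4] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

[5] R. Ganian, H. P. Hoang, C. Komusiewicz and N. Morawietz. A parameterized-complexity framework for finding local optima. arXiv:2601.00560, 2026.

[6] S. Kraiczy and E. Elkind. A lower bound for local search proportional approval voting. *ESA*, 2024. arXiv:2408.02300.

[7] R. Meshulam. On products of contractions. *Discrete Mathematics* 154, 1996.

[8] T. Y. Neoh and N. Teh. On the complexity of the Droop core+ and local search proportional approval voting. arXiv:2612.20810, 2026.

[9] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112, 1989.

[10] E. M. Wright. An easier Waring's problem. *Journal of the London Mathematical Society* 9, 1934.
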